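\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{tikz}
\nolinenumbers

\newcommand{\val}{\mathrm{val}}
\newcommand{\Max}{\mathcal{MAX}}
\newcommand{\Min}{\mathcal{MIN}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Sk}{\mathsf{S}}

\title{The Mixed Value of Rotor Games is EXP-complete on Tree-like Multigraphs with One More Arc}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Rotor Games on Tree-like Multigraphs with One More Arc}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Problems, reductions and completeness}
\keywords{Rotor walk, ARRIVAL, rotor game, tree-like multigraph, return flow}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{rotor game}, players set the initial positions of some rotors of a directed multigraph, and the sink reached by the resulting rotor walk gives the payoff. Auger, Coucheney and Duhaz\'e showed that on \emph{tree-like multigraphs} the two-player zero-sum game has an equilibrium in pure strategies, and that for binary payoffs its value can be found with a linear number of arithmetic operations. They proposed to extend their algorithm to graphs of bounded width.

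We show that the two-player result is lost as soon as one arc is added. On tree-like multigraphs with one more arc, of bounded degree and with twelve sinks, comparing the value in mixed strategies with a threshold is EXP-complete, so it admits no polynomial algorithm. On the same graphs it is NP-hard to decide whether a pure equilibrium exists. On outerplanar multigraphs, and on simple graphs of treewidth two, the one-player game is NP-complete, and deciding whether a player has a winning pure strategy in the two-player game is $\Sigma_2^p$-complete. The main tool is a way to evaluate Boolean circuits with the return flows of a path.
\end{abstract}

\section{Introduction}

A \emph{rotor walk} moves a particle through a directed multigraph. Each vertex serves its outgoing arcs in a fixed cyclic order, one arc per visit, and the walk stops when the particle enters a sink. A general account of the model is given in~\cite{holroyd}.

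The walk can be exponentially long, and predicting its last vertex is the ARRIVAL problem of Dohrau et al.~\cite{dohrau}. A subexponential algorithm was found in~\cite{ghh}, a polynomial one for multigraphs whose underlying graph is a tree in~\cite{acd}, and a quasi-polynomial one for bounded treewidth in~\cite{haslebacher}. Several particles on paths and trees are treated in~\cite{acde,ghm}. A recent preprint of Fan and Kim~\cite{fankim} gives a polynomial algorithm for all graphs.

Much less is known about the role of the graph when there are players. In the \emph{rotor games} of Auger, Coucheney and Duhaz\'e~\cite{acd}, two players $\Max$ and $\Min$ choose the first arc to be served at each vertex they own, and $\Min$ pays $\Max$ the value of the sink that is reached. On a tree-like multigraph with values $0$ and $1$, a subtree can be summarized by a value and by its \emph{return flow}, which tells how long it keeps sending the particle back. This yields a pure equilibrium and an algorithm with linearly many arithmetic operations~\cite{acd}. The same paper gives a graph with several cycles on which there is no pure equilibrium, and it ends by proposing an extension of the algorithm to graphs of bounded width.

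The closest lower bounds are due to Fearnley, Gairing, Mnich and Savani~\cite{fgms}. Their players pick an arc anew at every visit, and they prove NP-completeness for one player and PSPACE-hardness for two. It is observed in~\cite{acd} that the first of these reductions adapts to rotor games. That reduction embeds the incidence graph of a 3-SAT formula, so its treewidth is unbounded. We know of no earlier NP-hardness result for rotor games on a class of bounded treewidth, and of no earlier study of their value in mixed strategies.

\paragraph*{Contributions and Organization of the Paper}

We prove that a tree-like multigraph with one more arc can simulate any zero-sum game described by a Boolean circuit. The added arc goes from a leaf back to the starting vertex. Given a circuit $C(x,y)$ describing a $2^n\times2^n$ matrix game with entries $0$ and $1$, we build in polynomial time such a rotor game whose value in mixed strategies is exactly
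\[ \frac12+\frac{\val(C)}{20}. \]

After the definitions of \autoref{sec:def}, we show in \autoref{sec:path} that return flows along a path of bounded degree can evaluate any circuit. Return flows combine monotonically, which is what makes games on trees easy. In \autoref{sec:arc} we close the path into a cycle, so that the sink reached depends on the number of laps made by the particle. Each player can then hide from the other whether a large or a small return flow will be rewarded. The two-player lower bounds follow in \autoref{sec:two}. In \autoref{sec:one} we attach further cycles to obtain hardness for one player, and \autoref{sec:simple} transfers the results to simple graphs.

The table gives the complexity of the games with values in $\{0,1\}$. The new results are in bold, and all of them hold when degrees are bounded by an absolute constant, which we do not try to optimize. The first row counts arithmetic operations.

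\begin{center}\small
\begin{tabular}{|l||c|c|c|}
\hline
 & 1 player & 2 players, pure & 2 players, mixed\\
\hline\hline
Tree-like multigraph~\cite{acd} & linear & linear & linear\\
Tree-like with one more arc & in NP & \textbf{NP-hard} & \textbf{EXP-complete}\\
Outerplanar multigraph & \textbf{NP-complete} & {\boldmath$\Sigma_2^p$}\textbf{-complete} & \textbf{EXP-complete}\\
Simple graph, treewidth $2$ & \textbf{NP-complete} & {\boldmath$\Sigma_2^p$}\textbf{-complete} & \textbf{EXP-complete}\\
\hline
\end{tabular}
\end{center}

\section{Basic Definitions}\label{sec:def}

We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise. Bit strings are read as integers with the most significant bit first.

\subsection{Rotor Graphs and Switching Flows}

\begin{definition}[Rotor Graph]
A \emph{rotor graph} is a finite directed multigraph in which the arcs leaving each vertex are cyclically ordered. The vertices without outgoing arcs are the \emph{sinks}. A \emph{configuration} selects one outgoing arc, the \emph{initial position}, at every other vertex $u$. The \emph{word} $w_u$ lists the heads of the arcs leaving $u$, in cyclic order from the initial position.
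\end{definition}

Parallel arcs are listed one by one in the input. Let $w^\infty=www\cdots$. In the \emph{rotor walk} from a non-sink vertex $u_0$, the particle leaves $u$ for the $i$-th time towards the $i$-th letter of $w_u^\infty$. All our graphs are \emph{stopping}, meaning that a sink can be reached from every vertex. The walk is then finite, because the set of vertices visited infinitely often is closed under following arcs.

The \emph{underlying graph} is obtained by forgetting directions and multiplicities. A multigraph is \emph{tree-like} if this graph is a tree. Outerplanarity and treewidth also refer to the underlying graph. A multigraph is \emph{tree-like with one more arc} if deleting a single arc makes it tree-like.

\begin{definition}[Switching Flow]
A \emph{switching flow} from $u_0$ to a sink $s$ is a choice of a finite prefix of $w_u^\infty$ for every non-sink vertex $u$, subject to the following condition. Let $f(u,v)$ be the number of letters $v$ in the prefix of $u$, with $f(u,v)=0$ if $u$ is a sink. Then every vertex $u$ satisfies
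\[ \sum_v f(u,v)-\sum_v f(v,u)=[u=u_0]-[u=s]. \]
\end{definition}

The next lemma is due to Dohrau et al.~\cite{dohrau} for outdegree two, and the proof is the same in general.

\begin{lemma}[Certificate]\label{lem:cert}
The walk from $u_0$ ends in $s$ if and only if there is a switching flow from $u_0$ to $s$.
\end{lemma}

\begin{proof}
The letters read by a walk ending in $s$ form such a flow. Conversely, take a switching flow, with a prefix of length $\ell_u$ at $u$. As long as the walk has only read letters of these prefixes, it has visited each non-sink vertex $u$ at most $[u=u_0]+\sum_v f(v,u)=\ell_u$ times. So the next letter it reads also belongs to a prefix. The walk therefore ends in a sink that receives flow, and only $s$ does.
\end{proof}

\subsection{Rotor Games and Complexity Issues}

\begin{definition}[Rotor Game~\cite{acd}]
A \emph{rotor game} consists of a stopping rotor graph, a starting vertex, a value in $\{0,1\}$ for each sink, two disjoint sets of non-sink vertices owned by $\Max$ and $\Min$, and initial positions for the remaining non-sink vertices. A \emph{pure strategy} of a player selects initial positions at the vertices that this player owns. The payoff $\val_{\sigma,\tau}$ of strategies $\sigma$ of $\Max$ and $\tau$ of $\Min$ is the value of the sink reached. In a \emph{one-player game}, $\Min$ owns no vertex.
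\end{definition}

For a game $G$, put $\val^-(G)=\max_\sigma\min_\tau\val_{\sigma,\tau}$ and $\val^+(G)=\min_\tau\max_\sigma\val_{\sigma,\tau}$. The \emph{mixed value} $\val(G)$ is the minimax value when the players draw their pure strategies independently from distributions of their choice. It lies between $\val^-(G)$ and $\val^+(G)$. A \emph{pure equilibrium} exists if and only if these two numbers are equal. In particular, the mixed value of a tree-like game is the value computed in~\cite{acd}.

The \emph{pure problem} asks whether $\val^-(G)=1$. The \emph{mixed problem} asks whether $\val(G)$ is at least a given rational number.

\begin{lemma}[Upper Bounds]\label{lem:upper}
The pure problem is in NP for one player and in $\Sigma_2^p$ for two players. The mixed problem is in EXP.
\end{lemma}

\begin{proof}
A finite walk never repeats a state of the particle and the rotors. Its length is thus at most exponential, and its switching flow has a description of polynomial size. By \autoref{lem:cert}, one player wins if and only if there are a strategy and such a flow to a sink of value $1$. With two players, $\val^-(G)=1$ if and only if for some $\sigma$ there are no $\tau$ and no such flow to a sink of value $0$. Finally, the whole payoff matrix can be computed by simulation in exponential time, and then solved by linear programming.
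\end{proof}

\section{Computing with Path Multigraphs}\label{sec:path}

\subsection{Return Flows as Programs}

A \emph{path} consists of vertices $p_1,\dots,p_m$ and two exits $p_0$ and $p_{m+1}$. The word of $p_i$ is written with the letters $\F$ (forward, to $p_{i-1}$) and $\B$ (backward, to $p_{i+1}$), and it contains at least one $\F$. We put particles on $p_m$ one after the other, without resetting the rotors. Each is routed until it reaches $p_0$, in which case it \emph{passes}, or $p_{m+1}$, in which case it \emph{bounces}. Since $p_m$ is visited infinitely often, so are $p_{m-1},\dots,p_0$, and infinitely many particles pass.

For a word $w$ and an integer $X\ge0$, let $\varphi_w(X)$ be the number of letters $\B$ before the $(X+1)$-th letter $\F$ of $w^\infty$. Let $b_i(k)$ be the number of backward moves made from $p_i$ by the time of the $(k+1)$-th pass, and let $b_0(k)=0$. Thus $b_m(k)$ counts the bounces so far, and $b_m(0)+1$ is the return flow of~\cite{acd}. The next lemma is the recursion of that paper, written for several particles (see also~\cite{ghm}).

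\begin{lemma}[Return Flow Recursion]\label{lem:rec}
At the $(k+1)$-th pass, the last letter read at $p_i$ is its $(b_{i-1}(k)+k+1)$-th letter $\F$. Hence
\[ b_i(k)=\varphi_{w_{p_i}}\bigl(b_{i-1}(k)+k\bigr). \]
\end{lemma}

\begin{proof}
A particle that passes moves from $p_i$ to $p_{i-1}$ once more than in the opposite direction. A particle that bounces moves equally often in both directions. So $p_i$ has made $b_{i-1}(k)+k+1$ forward moves. The latest particle visited $p_i$ and ended in $p_0$, so it last left $p_i$ forwards.
\end{proof}

We regard this recursion as a program acting on a single register.

\begin{definition}[Instruction]
An \emph{instruction} of type $(p,q)$, where $p,q\geq1$, is a map on the nonnegative integers of the form
\[ pY+r\ \longmapsto\ qY+g(r)\qquad(0\le r<p), \]
with $g:\{0,\dots,p-1\}\to\{0,\dots,q\}$ nondecreasing. Its \emph{size} is $p+q$.
\end{definition}

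Examples are $X\mapsto X+1$, $X\mapsto qX$ and $X\mapsto\lfloor X/p\rfloor$. We sometimes give $g$ on a subset of the residues only, and any nondecreasing extension is then understood. Also, every nondecreasing map from $\{0,\dots,p-1\}$ to the nonnegative integers is the restriction of an instruction.

The \emph{word of the instruction} is
\[ w=\B^{g(0)}\,\F\,\B^{g(1)-g(0)}\,\F\cdots\B^{g(p-1)-g(p-2)}\,\F\,\B^{q-g(p-1)}. \]
It has $p$ letters $\F$ and $q$ letters $\B$, and $\varphi_w$ is the instruction. Let $w^{(D)}$ be obtained by repeating each letter of $w$ exactly $D$ times. Then
\begin{equation}\label{eq:stretch}
\varphi_{w^{(D)}}(DX+k)=D\,\varphi_w(X)\qquad\text{for }0\le k<D.
\end{equation}

\subsection{Evaluating a Circuit}

Computing with maps that are affine on residue classes goes back to Conway~\cite{conway}, and chains of multiplications and integer divisions were studied in~\cite{ilm}. Our instructions must be nondecreasing and of bounded size. Monotonicity prevents us from replacing $X$ by an arbitrary function of $X$, but it does not prevent us from appending such a function as a new digit. The last step of the following proof is Bennett's method of undoing a computation~\cite{bennett}.

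\begin{lemma}[Appending a Bit]\label{lem:append}
Given a Boolean circuit computing $\chi:\{0,\dots,2^n-1\}\to\{0,1\}$, one can construct in polynomial time a sequence of instructions of size at most $18$ that maps every $X<2^n$ to $2X+\chi(X)$.
\end{lemma}

\begin{proof}
We use the ternary digits of the register as a queue.

\emph{Step 1: consuming one digit.} With $d\in\{0,1,2\}$, define
\[ \alpha_i(3Y+d)=3\bigl(2Y+[d\ge i]\bigr)+d\quad(0\le i\le3),\qquad \beta(3Y+d)=4Y+d. \]
These are instructions of types $(3,6)$ and $(3,4)$. For each of them, $g$ is strictly increasing and smaller than $q$.

Fix $N\geq1$ and let $0\le E_i<4^N$. Go through the $2N$ bits of $E_i$, most significant first, and apply $\alpha_i$ for a bit $1$ and $\alpha_3$ for a bit $0$. This maps $3Y+d$ to $3(4^NY+[d\ge i]E_i)+d$. Do so for $i=0,1,2$ in turn, and then apply $\beta$. The resulting \emph{block} maps $3Y+d$ to $\Lambda Y+e(d)$, where $\Lambda=4^{3N+1}$ and
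\[ e(d)=4^{2N+1}E_0+4^{N+1}[d\ge1]E_1+4[d\ge2]E_2+d. \]
Since $4$ is invertible modulo $3^N$, we can choose $E_0,E_1,E_2<3^N$ successively so that $e(0),e(1),e(2)$ have any prescribed residues modulo $3^N$. Note that $\Lambda\equiv1\pmod 3$.

\emph{Step 2: the circuit as a queue.} Let $d_0,\dots,d_{n-1}$ be the ternary digits of $X$, least significant first. Base conversion has circuits of polynomial size. We may therefore assume that $\chi$ is computed by NAND gates of fan-in two from the bits $[d_t\ge1]$ and $[d_t\ge2]$.

Create cells $0,\dots,N-1$. The first $n$ cells stand for the digits, the next ones stand for the gates in topological order, and the last one receives a single wire from the output gate. For $t\ge n$, let $d_t\in\{0,1,2\}$ be the sum of the values on the wires entering cell $t$. Then $d_{N-1}=\chi(X)$. The value on a wire leaving cell $t$ is a known function of $d_t$, which is $[d_t<2]$ for a gate. Define
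\[ \omega_t(d)=\sum_{\text{wires }t\to t'}(\text{value of the wire when }d_t=d)\cdot3^{t'-t-1}, \]
and put
\[ Q_0=X,\qquad Q_{t+1}=\lfloor Q_t/3\rfloor+\omega_t(Q_t\bmod3). \]
By induction on $t$, for $t'\ge t$ the ternary digit of $Q_t$ in position $t'-t$ is $d_{t'}$ if $t'<n$. If $t'\geq n$, it is the sum of the values on the wires entering $t'$ from cells before $t$. No carry occurs, because at most two wires enter a cell. In particular $Q_t\bmod 3=d_t$.

\emph{Step 3: simulating the queue.} We choose $N-1$ blocks so that the register $X_t$ after $t$ blocks satisfies
\[ X_t\equiv\Lambda^tQ_t\pmod{3^{N-t}}. \]
This holds for $X_0=X$. Suppose it holds for some $t<N-1$, and write $X_t=3Y+d$. Then $d=Q_t\bmod3$ and
\[ Y\equiv\Lambda^t\lfloor Q_t/3\rfloor+d\,\frac{\Lambda^t-1}{3}\pmod{3^{N-t-1}}. \]
Take the block for which, for each $d\in\{0,1,2\}$,
\[ e(d)\equiv\Lambda^{t+1}\omega_t(d)-\Lambda d\,\frac{\Lambda^t-1}{3}\pmod{3^N}. \]
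This block does not depend on $X$, and it gives $X_{t+1}=\Lambda Y+e(d)\equiv\Lambda^{t+1}Q_{t+1}$ modulo $3^{N-t-1}$. At the end, $X_{N-1}\equiv\chi(X)\pmod3$.

\emph{Step 4: restoring the register.} The instruction $3Y+d\mapsto6Y+3d$, for $d\in\{0,1\}$, now produces $2X_{N-1}+\chi(X)$. To each instruction $\varphi:pY+r\mapsto qY+g(r)$ used in the blocks, associate
\[ 2qY+\bigl(2g(r)+c\bigr)\ \longmapsto\ 2pY+(2r+c)\qquad(0\le r<p,\ c\in\{0,1\}). \]
As $g$ is strictly increasing and smaller than $q$, this is an instruction of type $(2q,2p)$, so its size is at most $18$. It maps $2\varphi(Z)+c$ to $2Z+c$. Applying these instructions in reverse order leaves $2X+\chi(X)$.

We have used $O(N^2)$ instructions, and they are found by arithmetic on integers of polynomial length.
\end{proof}

\section{Tree-like Multigraphs with One More Arc}\label{sec:arc}

The graph of this section is drawn in \autoref{fig:cycle}. We first build the path, so that the players determine how many particles pass before the first bounce. We then build a counter, which turns this number into a sink.

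\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,v/.style={circle,draw,minimum size=8mm,inner sep=0pt},s/.style={circle,draw,double,minimum size=6mm,inner sep=0pt}]
\node[v] (o) at (0,0) {$u_0$};
\node[v] (a) at (1.6,0) {$v_9$};
\node (b) at (3.2,0) {$\cdots$};
\node[v] (c) at (4.8,0) {$v_0$};
\node[v] (d) at (6.4,0) {$p_m$};
\node (e) at (8,0) {$\cdots$};
\node[v] (f) at (9.6,0) {$p_1$};
\node[v] (z) at (11.2,0) {$p_0$};
\node[s] (sa) at (1.6,-1.3) {$s_9$};
\node[s] (sc) at (4.8,-1.3) {$s_0$};
\node[s] (s1) at (7.5,-1.3) {};
\node[s] (s2) at (8.5,-1.3) {};
\foreach \x/\y in {o/a,a/b,b/c,c/d,d/e,e/f}{
\draw[->] (\x) to[bend left=20] (\y);
\draw[->] (\y) to[bend left=20] (\x);}
\draw[->] (f)--(z);
\draw[->] (a)--(sa);
\draw[->] (c)--(sc);
\draw[->] (e)--(s1);
\draw[->] (e)--(s2);
\draw[->,thick,dashed,rounded corners] (z)--(11.2,1)--(0,1)--(o);
\end{tikzpicture}
\caption{The counter $v_0,\dots,v_9$ and the path $p_1,\dots,p_m$, with parallel arcs drawn once. Two vertices of the path carry a sink. Without the dashed arc, the underlying graph is a tree.}
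\label{fig:cycle}
\end{figure}

\subsection{Programs with Players}

By \autoref{lem:rec}, the path runs its program once for every $k$. We use the ten runs $k=0,\dots,9$. Each run starts with $X=0$, and the choices of the players are common to all runs. We allow four kinds of steps.
\begin{description}
\item[(I)] An instruction.
\item[(K)] The step $X\mapsto X+k$.
\item[(V)] The step $X\mapsto X+2k+z$, where a player chooses $z\in\{0,1\}$.
\item[(D)] The step $X\mapsto X+2k+a$, where a player chooses $a\in\{0,\dots,20\}$. It may be used only where $X\le38$ holds in all runs and for all choices.
\end{description}

We translate the steps into consecutive vertices, starting from $p_1$.
\begin{itemize}
\item A step (I) with word $w$ becomes one vertex with word $w^{(10)}$.
\item A step (K) becomes two vertices with words $\F^{10}\B$ and $\F\B^{10}$.
\item A step (V) is translated like (K), with a third vertex between the two. This vertex belongs to the player and has cyclic word $\F\B$. The words $\F\B$ and $\B\F$ stand for $z=0$ and $z=1$.
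\item A step (D) begins with $19$ instructions $X\mapsto X+1$. It continues like (V), except that the player's vertex is a \emph{dial}, with cyclic word
\[ \F^{19}(\F\B)^{70}\,\Sk. \]
Here $\Sk$ is a new sink, of value $0$ if $\Max$ owns the dial and of value $1$ otherwise. The choice $a$ is the initial position that skips the first $a$ letters.
\end{itemize}
A dial has other positions than $0,\dots,20$. A strategy that uses none of these other positions is called \emph{regular}.

\begin{lemma}[Simulation]\label{lem:sim}
Under regular strategies, no sink of a dial is reached up to the tenth pass. For $0\le k\le9$, the number $b_m(k)$ is ten times the output of run $k$.
\end{lemma}

\begin{proof}
First delete the letters $\Sk$, so that \autoref{lem:rec} applies. We check that if $b_i(k)=10X$ before the vertices of a step, then the same relation holds after them for the new register.

For (I) this is \eqref{eq:stretch}. The words $\F^{10}\B$ and $\F\B^{10}$ compute $Y\mapsto\lfloor Y/10\rfloor$ and $Y\mapsto10Y$. So the successive values of $b_i(k)$ along a step (K) are $X$ and $10(X+k)$. Along a step (V) they are $X$, $X+k+z$ and $10(X+2k+z)$.

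The word of a dial begins with $\F^{19-a}(\F\B)^{70}$ if $a\le19$, and with $\B(\F\B)^{69}$ if $a=20$. In both cases it computes $Y\mapsto Y-19+a$ for $19\le Y\le66$. Its argument is $X+19+k$, which lies in this range. So the last three values along a step (D) are $X+19$, $X+k+a$ and $10(X+2k+a)$.

Up to the tenth pass, a dial reads nothing beyond its $67$th letter $\F$, and at least $69$ letters $\F$ precede $\Sk$. Restoring $\Sk$ therefore changes nothing.
\end{proof}

\begin{lemma}[Regular Strategies Suffice]\label{lem:regular}
In a rotor game containing such a path, every strategy is weakly dominated by a regular one. Hence restricting both players to regular strategies preserves $\val^-$, $\val^+$ and $\val$.
\end{lemma}

\begin{proof}
In a position other than $0,\dots,20$, the word of a dial begins with $(\F\B)^i\,\Sk$ for some $i\le69$, or with $\B(\F\B)^i\,\Sk$ for some $i\le68$. Before $\Sk$, it agrees with position $19$ or position $20$ respectively. Move the dial to that position. If the old walk did not use this letter $\Sk$, then the walk is unchanged. Otherwise the owner had the worst possible payoff. This holds whatever the other rotors are, so we can treat the dials one by one.
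\end{proof}

\subsection{Comparing Two Strings}

Each choice of a player enters the register only once. We will therefore ask the players to enter their bits twice, and use a carry to compare the two copies.

\begin{definition}[Test]
A \emph{test} consists of two bit strings $U=U_1\cdots U_r$ and $W=W_1\cdots W_r$ of the following form. Each bit of $W$ is a constant or a variable. Each bit of $U$ is a variable, or is computed by a given circuit from $k\in\{0,\dots,9\}$ and the preceding bits of $U$. Every variable occurs once and is chosen by a specified player. The \emph{results} of the test are the ten bits $c_k=[U>W]$, with $U$ evaluated at $k$.
\end{definition}

\begin{lemma}[Comparison]\label{lem:compare}
Given a test, one can construct in polynomial time a sequence of instructions of bounded size and of steps (V), one for each variable, with the following property. In run $k$, it maps every $h<770$ with $h\equiv k\pmod{10}$ to $2h+c_k$.
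\end{lemma}

\begin{proof}
Throughout, the register will satisfy $\lfloor X/2^t\rfloor=h$ for a $t$ that depends only on the place in the program. So a circuit can recover $k$ from the register, which has $r+O(1)$ bits.

This lets us add a chosen bit $z$ without the term $2k$. Five applications of \autoref{lem:append} turn $X$ into $32X+18-2k$. A step (V) then gives $32X+18+z$, and the instruction $32Y+d\mapsto Y+[d\ge19]$ gives $X+z$. By exchanging the meanings of the two positions of the player's vertex, we can add $1-z$ instead.

First double the register. Then append $U_1,\dots,U_r$ in turn. A variable is appended by doubling and adding it, and a computed bit is appended by \autoref{lem:append}. After $i$ bits the register is $2^{i+1}h+(U_1\cdots U_i)_2$.

Next, for $i=r,\dots,1$, add $1-W_i$ and apply $X\mapsto\lfloor X/2\rfloor$. Let $\overline W=2^r-1-W$. After $t$ of these rounds the register is
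\[ \left\lfloor\frac{2^{r+1}h+U+(\overline W\bmod2^t)}{2^t}\right\rfloor. \]
Since $U+\overline W<2^{r+1}$, its quotient by $2^{r+1-t}$ is $h$, as required. For $t=r$ it equals $2h+[U+\overline W\ge2^r]=2h+[U>W]$.
\end{proof}

\begin{lemma}[Number of Passes]\label{lem:passes}
Given a test and owners for two dials, one can construct in polynomial time a path of bounded degree with these two dials that behaves as follows. Take regular strategies, with dial positions $a_1$ and $a_2$. Write $j=40-a_1-a_2$ and $i=\lfloor j/5\rfloor$, and put
\begin{equation}\label{eq:lambda}
\lambda=i+1-[j=5i]\,c_i\ \in\{0,\dots,9\}.
\end{equation}
Then the first $\lambda$ particles pass and the next $50$ bounce.
\end{lemma}

\begin{proof}
We translate the following program.
\begin{enumerate}
\item Apply two steps (D). This is allowed because $2k+a_1\le38$. The register becomes $\ell=a_1+a_2+4k\le76$.
\item Multiply by $10$ and apply (K), which gives $10\ell+k<770$.
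\item Apply \autoref{lem:compare}, which gives $20\ell+2k+c_k$.
\item Apply an instruction that extends the map
\[ 20Y+2d+c\ \longmapsto\ Y+[Y+d+c>40]\qquad(0\le Y\le76,\ 0\le d\le9,\ c\in\{0,1\}). \]
This map is nondecreasing, because its value is $Y$ or $Y+1$ and $d+c$ is a nondecreasing function of $2d+c$.
\item Apply (K), and then an instruction that extends $X\mapsto5\,[X>40]$ on $\{0,\dots,86\}$.
\end{enumerate}
Before the last instruction the register is $\ell+k+[\ell+k+c_k>40]$. This exceeds $40$ if and only if $\ell+k+c_k>40$, that is, $5k+c_k>j$. By \autoref{lem:sim},
\[ b_m(k)=50\,[5k+c_k>j]. \]
The least $k$ with $5k+c_k>j$ is the number $\lambda$ of \eqref{eq:lambda}. So $b_m(k)=0$ for $k<\lambda$, and $b_m(\lambda)=50$.
\end{proof}

\subsection{Counting the Laps}

Take the path of \autoref{lem:passes}. Add vertices $v_0,\dots,v_{10}$ and sinks $s_0,\dots,s_9$. The vertex $v_0$ is the exit $p_{m+1}$, the vertex $v_{10}$ is the starting vertex $u_0$, and we write $v_{-1}=p_m$. For $0\le i\le9$, the word of $v_i$ is
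\[ (v_{i-1}\,v_{i+1})^{T_i}\,s_i,\qquad\text{where } T_i=45+\frac{i(i+1)}2. \]
The vertex $u_0$ has a single arc, to $v_9$. The exit $p_0$ has a single arc, to $u_0$.

This rotor graph is stopping, has bounded degree, and has twelve sinks, all of them leaves. Deleting the arc from $p_0$ to $u_0$ makes it tree-like.

\begin{lemma}[Exit Sink]\label{lem:exit}
Under regular strategies, the walk from $u_0$ ends in $s_\lambda$, with $\lambda$ given by \eqref{eq:lambda}.
\end{lemma}

\begin{proof}
We give a switching flow to $s_\lambda$. Define $n_{-1},n_0,\dots,n_{10}$ by
\[ n_\lambda=T_\lambda,\qquad n_i-n_{i-1}=\lambda+[i>\lambda]\quad(0\le i\le10). \]
The difference $T_i-T_{i-1}=i$ is at most $\lambda$ for $i\le\lambda$ and at least $\lambda+1$ for $i>\lambda$. Hence $n_i\le T_i$ for $0\le i\le9$. Moreover
\[ n_{-1}=T_\lambda-\lambda(\lambda+1)=45-\frac{\lambda(\lambda+1)}2 \]
lies between $0$ and $45$. In particular all the $n_i$ are nonnegative.

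On the path, take the letters read by the first $n_0=\lambda+n_{-1}$ particles. By \autoref{lem:passes}, they send $\lambda$ units to $p_0$ and $n_{-1}$ units to $v_0$. Let $p_0$ send $\lambda$ units to $u_0$, and let $u_0$ send $n_{10}$ units to $v_9$. At $v_i$, for $0\leq i\leq 9$, take the prefix $(v_{i-1}v_{i+1})^{n_i}$, followed by $s_i$ if $i=\lambda$.

Flow is conserved on the path, which receives $n_0$ units from $v_0$, and at $p_0$. For $0\le i\le9$, the vertex $v_i$ receives $n_{i-1}+n_{i+1}=2n_i+[i=\lambda]$ units, which is what it sends. Finally, $u_0$ receives $n_9+\lambda=n_{10}-1$ units. We conclude by \autoref{lem:cert}.
\end{proof}

\section{Two-player Rotor Game}\label{sec:two}

It remains to choose the test, the owners of the dials, and the values of $s_0,\dots,s_9$. By \autoref{lem:regular}, we only need to consider regular strategies.

\subsection{Pure Strategies}

\begin{theorem}[Pure Equilibria]\label{thm:pure}
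On tree-like multigraphs with one more arc, of bounded degree and with twelve sinks, it is NP-hard to distinguish the following two cases:
\begin{enumerate}
\item $\val^-(G)=\val(G)=\val^+(G)=1$;
\item $\val^-(G)=0$, $\val(G)=1/2$ and $\val^+(G)=1$.
\end{enumerate}
In particular, the pure problem and the existence of a pure equilibrium are NP-hard on these graphs.
\end{theorem}

\begin{proof}
Let $C$ be a circuit with $n\ge1$ inputs. Player $\Max$ chooses $x,x'\in\{0,1\}^n$. The test is
\[ U=\bigl(x,\ [k=8]\,C(x)\bigr),\qquad W=(x',\ 0). \]
Player $\Min$ owns both dials, and so chooses $j\in\{0,\dots,40\}$. The sinks $s_0$ and $s_9$ have value $0$, and $s_1,\dots,s_8$ have value $1$. By \autoref{lem:exit}, the payoff is $0$ exactly when $j=0$ and $c_0=1$, or when $j=40$ and $c_8=0$.

If $C(x)=1$, then the choice $x'=x$ gives $c_0=0$ and $c_8=1$, and we are in the first case.

If $C$ is unsatisfiable, then $c_0=c_8=[x>x']$, and $\Max$ can give this bit either value. Player $\Min$ wins exactly by answering the value $1$ with $j=0$ and the value $0$ with $j=40$. This is the game of matching pennies, and we are in the second case.
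\end{proof}

\subsection{Mixed Strategies}

A circuit $C:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ describes a matrix game in which $\Max$ chooses $x$, $\Min$ chooses $y$, and the payoff is $C(x,y)$. Let $\val(C)$ be its mixed value.

\begin{theorem}[Universality]\label{thm:univ}
Given such a circuit $C$, one can construct in polynomial time a rotor game $G$ on a tree-like multigraph with one more arc, of bounded degree and with twelve sinks, such that
\[ \val(G)=\frac{10+\val(C)}{20}. \]
\end{theorem}

\begin{proof}
Player $\Max$ chooses $x,x'\in\{0,1\}^n$ and $a_1$. Player $\Min$ chooses $y,y'\in\{0,1\}^n$ and $a_2$. The sink $s_i$ has value $i\bmod2$. The test is
\[ U=(x,\ e,\ y,\ d),\qquad W=(x',\ 01,\ y',\ 0), \]
where the two bits $e$ and the bit $d$ are computed as follows.
\begin{center}
\begin{tabular}{c|cccc}
$k\bmod4$ & $0$ & $1$ & $2$ & $3$\\
\hline
$e$ & $00$ & $01$ & $01$ & $10$\\
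$d$ & $0$ & $0$ & $1-C(x,y)$ & $0$
\end{tabular}
\end{center}

Put $\Phi=-c_0+c_1-c_2+c_3$. If $x\ne x'$, then the four results are equal. If $x=x'$, then $c_0=0$ and $c_3=1$. In that case $c_1=c_2$ when $y\ne y'$, whereas $c_1=0$ and $c_2=1-C(x,y)$ when $y=y'$. Therefore
\begin{equation}\label{eq:phi}
\Phi=\begin{cases}
0&\text{if }x\ne x',\\
1&\text{if }x=x'\text{ and }y\ne y',\\
C(x,y)&\text{if }x=x'\text{ and }y=y'.
\end{cases}
\end{equation}

Fix $x,x',y,y'$, and let $i=\lfloor j/5\rfloor$. By \autoref{lem:exit} the payoff is $\lambda\bmod2$. This equals $1-[j=5i]c_i$ for even $i$, and $[j=5i]c_i$ for odd $i$. As $c_i$ depends only on $i\bmod4$, the payoff depends only on $j\bmod20$. Its sum over the twenty residues is $10+\Phi$. If either player draws the position of their dial uniformly from $\{0,\dots,19\}$, then $j\bmod20$ is uniform, and the expected payoff is $(10+\Phi)/20$.

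Let $\Max$ draw $x$ from an optimal distribution for $C$, set $x'=x$, and draw $a_1$ independently and uniformly from $\{0,\dots,19\}$. By \eqref{eq:phi}, $\Phi\ge C(x,y)$ against every regular strategy $(y,y',a_2)$. The expected payoff is thus at least $(10+\val(C))/20$.

Symmetrically, let $\Min$ draw $y$ optimally, set $y'=y$, and draw $a_2$ independently and uniformly from $\{0,\dots,19\}$. Then $\Phi\le C(x,y)$ against every regular strategy $(x,x',a_1)$, and the expected payoff is at most $(10+\val(C))/20$.
\end{proof}

Solving games described by circuits is EXP-hard, as shown by Feigenbaum, Koller and Shor~\cite{fks} (see also~\cite{fiku}). We recall a proof of the exact form that we need. It uses the classical encoding of a computation by linear inequalities~\cite{dlr}.

\begin{lemma}[Circuit Games]\label{lem:fks}
Deciding whether $\val(C)\ge1/2$ is EXP-hard under polynomial-time many-one reductions.
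\end{lemma}

\begin{proof}
The tableau of an exponential-time machine on a given input is a NAND circuit with constant inputs, whose output tells whether the machine accepts. It has exponential size, and the type and predecessors of a gate can be computed from its index in polynomial time.

Take nonnegative unknowns $\pi_*$ and $\pi_g$, one for each gate $g$. For an input gate of value $c$, require $\pi_g\le c\pi_*$ and $\pi_g\ge c\pi_*$. For a gate $g$ with predecessors $g'$ and $g''$, require
\[ \pi_g\le\pi_*,\qquad \pi_g\ge\pi_*-\pi_{g'},\qquad \pi_g\ge\pi_*-\pi_{g''},\qquad \pi_g\le2\pi_*-\pi_{g'}-\pi_{g''}. \]
By induction, these inequalities say exactly that each $\pi_g$ is $\pi_*$ times the value of $g$. Add $\pi_g\ge\pi_*$ for the output gate. The system now has a nonzero solution if and only if the machine accepts.

Write the system as $\pi^{\mathsf T}M\ge0$, where $M$ has entries in $\{-2,\dots,2\}$. Then the machine accepts if and only if the matrix game $M$ has value at least $0$. For $r,r'\in\{0,1,2,3\}$, put
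\[ C\bigl((i,r),(j,r')\bigr)=\bigl[\,((r+r')\bmod4)<M_{ij}+2\,\bigr]. \]
Either player can make $(r+r')\bmod4$ uniform independently of $i$ and $j$, so $\val(C)=(\val(M)+2)/4$. Repeat rows and columns so that both are indexed by $\{0,1\}^n$. A circuit for $C$ can then be constructed in polynomial time.
\end{proof}

\begin{theorem}[Complexity of the Mixed Value]\label{thm:exp}
Deciding whether $\val(G)\ge21/40$ is EXP-complete for two-player rotor games on tree-like multigraphs with one more arc, even of bounded degree and with twelve sinks. In particular, this problem is not in P.
\end{theorem}

\begin{proof}
Combine \autoref{lem:upper}, \autoref{thm:univ} and \autoref{lem:fks}. The last claim follows from the time hierarchy theorem.
\end{proof}

On a tree-like multigraph, each player has an optimal strategy supported on a single configuration. With one more arc, no polynomial bound on the support holds.

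\begin{corollary}[Large Supports]
For every $n$, there is a rotor game of size polynomial in $n$, on a tree-like multigraph with one more arc, in which every optimal mixed strategy of $\Max$ uses at least $2^n$ pure strategies.
\end{corollary}

\begin{proof}
Apply \autoref{thm:univ} to $C(x,y)=[x=y]$. Since $\val(C)=2^{-n}$, we have $\val(G)>1/2$. Take a distribution on fewer than $2^n$ strategies, and replace each of them by a regular strategy that dominates it. Some string $y$ differs from all the strings $x$ used. By \eqref{eq:phi}, player $\Min$ holds the expected payoff to $1/2$ by playing this $y$, with $y'=y$ and $a_2$ uniform in $\{0,\dots,19\}$.
\end{proof}

\section{One-player Rotor Game}\label{sec:one}

So far, the opponent was in charge of checking that the two copies of a string agree. We now let the graph make this check, at the price of more cycles. We describe the construction for a player called the \emph{seeker}, who wants to reach one particular sink $t$. We also allow an opponent, because this settles the pure problem for two players with little extra work.

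\subsection{Reaching an Exact Output}

In this section a program starts with $X=0$ and has three kinds of steps:
\begin{itemize}
\item instructions of size at most $18$;
\item \emph{single steps} $X\mapsto X+z$, where the opponent chooses $z\in\{0,1\}$;
\item \emph{double steps} $X\mapsto X+2z$, where the seeker chooses $z\in\{0,1\}$.
\end{itemize}
The program is \emph{solvable} if, for all choices of the opponent, some choices of the seeker give output exactly $1$.

\begin{lemma}[From Circuits to Programs]\label{lem:solvable}
Given a circuit $C(x,y)$, one can construct in polynomial time a program that is solvable if and only if $\forall x\,\exists y\ C(x,y)=1$. It has one single step for each bit of $x$, and no other single step.
\end{lemma}

\begin{proof}
Write $(x,y)=(z_1,\dots,z_n)$, and put $Y_0=0$ and $Y_i=4Y_{i-1}+z_i$. To go from $Y_{i-1}$ to $Y_i$ for a bit of $x$, multiply by $4$ and make a single step. For a bit of $y$, multiply by $8$, make a double step, and halve. By \autoref{lem:append}, we can then turn $Y_n$ into $2Y_n+C(x,y)$.

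Next, for $i=n,\dots,1$, make a double step with a new bit $z'_i$ and apply the instruction
\[ 8Y+r\ \longmapsto\ 2Y+[r\ge3]+[r\ge4]. \]
Its result is odd only when $r=3$, so an even register remains even in all these rounds. The register $2Y_i+1=8Y_{i-1}+2z_i+1$ becomes $2Y_{i-1}+1$ if $z_i+z'_i=1$, and becomes even otherwise. Thus the output is $1$ if and only if $C(x,y)=1$ and $z'_i=1-z_i$ for all $i$.
\end{proof}

\subsection{Outerplanar Multigraphs}

Take a program, and insert the identity instruction after every single or double step. Let $m$ be the resulting number of steps, and let $X_i$ be the register after $i$ steps. Each step multiplies $X+1$ by at most $18$. So with $L=5m+2$ we always have $4X_i<2^L$.

We use vertices $p_0,\dots,p_{m+1}$ and $v$, a sink $t$, and the starting vertex $p_{m+1}$. Each letter $\Sk$ below is a new sink. The words of $p_0$, $p_{m+1}$ and $v$ are respectively
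\[ v\,\Sk,\qquad p_m\,p_m\,p_m\,v\,\Sk,\qquad p_{m+1}\,t. \]
For $1\le i\le m$, the vertex $p_i$ represents step $i$, with $\F$ and $\B$ as before.
\begin{itemize}
\item For an instruction with word $w$, the word of $p_i$ is $w^{(2)}$.
\item For a single step, $p_i$ belongs to the opponent and has cyclic word $\F\F\B\B$.
\item For a double step, the word of $p_i$ is $\E^4\F\F\B\B$. The letter $\E$ leads to the vertex $e_L$ of a new path $e_1,\dots,e_L$, called an \emph{ear}, in which all words are $\F^4\B^8$. The backward exit of the ear is $p_i$. Its forward exit is a new vertex $q_i$, which belongs to the seeker and has cyclic word
\[ (p_i)^4\,\Sk\,(p_{i+1})^4\,\Sk. \]
\end{itemize}
The ear extracts exactly four units from a flow that may be exponential. The two sinks of $q_i$ force the seeker to send all four to the same vertex.

The graph is stopping and has bounded degree. Its underlying graph is built from the cycle $p_0p_1\cdots p_{m+1}v$ as follows. For each double step, we attach the path $p_iq_ip_{i+1}$ along the outer edge $p_ip_{i+1}$, and then the ear along the outer edge $p_iq_i$. Finally we add the sinks as leaves. Hence it is outerplanar.

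\begin{lemma}[From Programs to Games]\label{lem:outer}
The program is solvable if and only if the seeker can answer every strategy of the opponent with a strategy that leads the particle to $t$.
\end{lemma}

\begin{proof}
In a switching flow, write $f_i=f(p_i,p_{i-1})$ and $b_i=f(p_i,p_{i+1})$. Write $\gamma_i=f(q_i,p_{i+1})$ for a double step, and $\gamma_i=0$ for the other steps.

\emph{From a flow to choices.} Fix the bits of the opponent, encoded by $\F\F\B\B$ for $0$ and $\B\B\F\F$ for $1$. Suppose that some answer of the seeker admits a switching flow to $t$. No prefix contains a letter $\Sk$. So $v$ receives at most one unit from each of $p_0$ and $p_{m+1}$, and it needs both. This gives $f_1=1$ and $f_{m+1}=3$. Summing conservation over $p_1,\dots,p_i$, their ears and the corresponding vertices of the seeker gives
\[ f_{i+1}=b_i+\gamma_i+1. \]

We define the seeker's bits so that $f_{i+1}=2X_i+1$ for all $i$. This holds for $i=0$. Suppose $f_i=2X+1$, where $X=X_{i-1}$. The letters $\F$ of $p_i$ come in pairs, so its prefix ends between the two letters of the $(X+1)$-th pair. For an instruction or a single step this gives $b_i=2X_i$, as required.

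For a double step it gives $b_i=2X$, and $p_i$ sends $4X+4$ units into the ear. Let $\kappa$ be the flow from $e_1$ to $q_i$. By conservation, the net forward flow across every edge of the ear is $\kappa$. Suppose $\kappa\le3$. Then the prefix of $e_1$ contains no $\B$, so $e_2$ sends $\kappa$ units forward and its prefix contains no $\B$, and so on. The ear would receive only $\kappa<4$ units from $p_i$, a contradiction. Hence the prefix of $q_i$ has length at least $4$. As it avoids $\Sk$, it is $(p_i)^4$ or $(p_{i+1})^4$. So $\gamma_i=4z$ for a bit $z$, and $f_{i+1}=2(X+2z)+1$.

At the end $2X_m+1=f_{m+1}=3$, so the output is $1$.

\emph{From choices to a flow.} Take any strategy of the opponent. Read $\B\B\F\F$ as the bit $1$ and the three other positions as the bit $0$. Suppose that some bits of the seeker give output $1$. Start $q_i$ at $(p_i)^4$ for a bit $0$ and at $(p_{i+1})^4$ for a bit $1$.

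Assume first that the opponent uses only $\F\F\B\B$ and $\B\B\F\F$. Take prefixes of lengths $1$, $4$ and $2$ at $p_0$, $p_{m+1}$ and $v$, and of length $4$ at each $q_i$. At $p_i$, take the prefix that ends with the $(2X_{i-1}+1)$-th letter $\F$. Then $b_i+\gamma_i=2X_i$ and $f_{i+1}=2X_i+1$ for $1\leq i\leq m$, where we use $X_m=1$ for $i=m$.

In the ear of $p_i$, put $\beta_L=4X_{i-1}$ and $\beta_{j-1}=4\lfloor\beta_j/8\rfloor$. Then $\beta_0=0$, because $\beta_{j-1}\le\beta_j/2$ and $\beta_L<2^L$. At $e_j$, take the prefix
\[ (\F^4\B^8)^{\lfloor\beta_j/8\rfloor}\,\F^4\,\B^{\beta_j\bmod8}. \]
It sends $\beta_{j-1}+4$ units forward and $\beta_j$ units backward. Since $p_i$ sends $\beta_L+4$ units to $e_L$, the ear carries a net flow of $4$ from $p_i$ to $q_i$. Together with $f_{i+1}=b_i+\gamma_i+1$ and $f_1=1$, this shows that the prefixes form a switching flow to $t$.

It remains to treat the other two positions of a single step $i$. Let $X=X_{i-1}$. The prefix $(\F\B\B\F)^X\F$ has the same letter counts as $(\F\F\B\B)^X\F$, so nothing changes. The prefix $(\B\F\F\B)^X\B\F$ has one more letter $\B$. In that case we also extend the prefix of $p_{i+1}$ by one letter. This letter is $\F$, because $p_{i+1}$ represents an instruction. We have added one unit in each direction between $p_i$ and $p_{i+1}$, which preserves conservation.

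In both directions, \autoref{lem:cert} completes the proof.
\end{proof}

\begin{theorem}[Outerplanar Multigraphs]\label{thm:outer}
On outerplanar multigraphs of bounded degree, the pure problem is NP-complete for one player and $\Sigma_2^p$-complete for two players.
\end{theorem}

\begin{proof}
Membership is given by \autoref{lem:upper}. For hardness we use \autoref{lem:solvable} and \autoref{lem:outer}.

For one player, let $x$ be empty and let $\Max$ be the seeker. Give value $1$ to $t$ and value $0$ to all other sinks. Then $\Max$ wins if and only if $C$ is satisfiable.

For two players, let $\Min$ be the seeker. Give value $0$ to $t$ and value $1$ to all other sinks. Then $\val^-(G)=1$ if and only if $\exists x\,\forall y\ C(x,y)=0$, and deciding this is $\Sigma_2^p$-hard.
\end{proof}

\section{Simple Graphs}\label{sec:simple}

A directed graph is \emph{simple} if it has no parallel arcs. Rotor games on simple tree-like graphs are solved in linear time in~\cite{acd}. For general simple graphs, treewidth two is already hard.

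\begin{corollary}[Treewidth Two]
On simple graphs of treewidth at most two and bounded degree, the pure problem is NP-complete for one player and $\Sigma_2^p$-complete for two players, and the mixed problem is EXP-complete.
\end{corollary}

\begin{proof}
The graphs of \autoref{thm:exp} and \autoref{thm:outer} are outerplanar, so they have treewidth at most two. Subdivide every arc with a new vertex of outdegree one. The graph becomes simple, degrees remain bounded, and strategies and payoffs are unchanged. In the underlying graph, each edge $uv$ is replaced by paths of length two. For each new middle vertex $w$, attach the bag $\{u,v,w\}$ to a bag containing $u$ and $v$. This gives a tree decomposition of width at most two.
\end{proof}

\section*{Future Work}

Our one-player construction uses an unbounded number of cycles. We have not settled the one-player game on tree-like multigraphs with one more arc, or with any fixed number of additional arcs. A polynomial algorithm for one more arc would place the pure problem of \autoref{thm:pure} in NP, and so make it NP-complete.

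It would also be interesting to find the least degree and the least number of sinks for which \autoref{thm:exp} holds. Finally, our proofs use the fact that a player sets each rotor only once. They do not apply as they stand to the games of~\cite{fgms}, in which an arc is chosen at every visit.

\begin{thebibliography}{99}

\bibitem{acd} D.~Auger, P.~Coucheney and L.~Duhaz\'e. Polynomial time algorithm for ARRIVAL on tree-like multigraphs. In \emph{MFCS 2022}, LIPIcs 241, 12:1--12:14. Full version: arXiv:2204.13151.

\bibitem{acde} D.~Auger, P.~Coucheney, L.~Duhaz\'e and K.~R.~Etse. Generalized ARRIVAL problem for rotor walks in path multigraphs. arXiv:2307.01897, 2023.

\bibitem{bennett} C.~H.~Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem{conway} J.~H.~Conway. Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference}, University of Colorado, 49--52, 1972.

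\bibitem{dlr} D.~Dobkin, R.~J.~Lipton and S.~Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8(2):96--97, 1979.

\bibitem{dohrau} J.~Dohrau, B.~G\"artner, M.~Kohler, J.~Matou\v{s}ek and E.~Welzl. ARRIVAL: A zero-player graph game in NP $\cap$ coNP. In \emph{A Journey Through Discrete Mathematics}, 367--374. Springer, 2017.

\bibitem{fankim} C.~Fan and J.~Kim. A polynomial-time algorithm for ARRIVAL. arXiv:2611.33785, 2026.

\bibitem{fgms} J.~Fearnley, M.~Gairing, M.~Mnich and R.~Savani. Reachability switching games. \emph{Logical Methods in Computer Science}, 17(2):10:1--10:29, 2021.

\bibitem{fks} J.~Feigenbaum, D.~Koller and P.~Shor. A game-theoretic classification of interactive complexity classes. In \emph{Tenth Annual IEEE Conference on Structure in Complexity Theory}, 227--237, 1995.

\bibitem{fiku} L.~Fortnow, R.~Impagliazzo, V.~Kabanets and C.~Umans. On the complexity of succinct zero-sum games. \emph{Computational Complexity}, 17(3):353--376, 2008.

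\bibitem{ghh} B.~G\"artner, S.~Haslebacher and H.~P.~Hoang. A subexponential algorithm for ARRIVAL. In \emph{ICALP 2021}, LIPIcs 198, article 69.

\bibitem{ghm} E.~Ghorbani, J.~L.~Hoff and M.~Mnich. A quasi-polynomial time algorithm for Multi-Arrival on tree-like multigraphs. In \emph{STACS 2025}, LIPIcs 327, 39:1--39:19.

\bibitem{haslebacher} S.~Haslebacher. ARRIVAL: Recursive framework \& $\ell_1$-contraction. In \emph{ICALP 2025}, LIPIcs 334, article 95.

\bibitem{holroyd} A.~E.~Holroyd, L.~Levine, K.~M\'esz\'aros, Y.~Peres, J.~Propp and D.~B.~Wilson. Chip-firing and rotor-routing on directed graphs. In \emph{In and Out of Equilibrium 2}, 331--364. Birkh\"auser, 2008.

\bibitem{ilm} O.~H.~Ibarra, B.~S.~Leininger and S.~Moran. On the complexity of simple arithmetic expressions. \emph{Theoretical Computer Science}, 19:17--28, 1982.

\end{thebibliography}
\end{document}
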